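\documentclass{amsproc}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\cE}{\mathcal E}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[On the spectra of unistochastic matrices]{On the spectra of unistochastic matrices and the hypotrochoids of directed Husimi graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We locate the eigenvalues of unistochastic matrices of every size, up to a universal constant in the hyperbolic metric of the unit disc. The eigenvalues of $n\times n$ unistochastic matrices fill the hypocycloids with at most $n$ cusps. Conversely, every eigenvalue in the open disc, of such a matrix or of any product of them, lies within a hyperbolic distance $K$ of these filled hypocycloids, where $K$ does not depend on $n$. The part of the disc containing no eigenvalue has area of order $n^{-2}\log n$. For fixed $n\ge4$ the eigenvalue region meets the unit circle in cusps of exponent $3/2$, and for $n=3$ we determine it exactly. The hypotrochoids proposed by Boll\'e, Metz and Neri for directed Husimi graphs, divided by the connectivity and continued to real connectivities, foliate the hypocycloids minus the origin.
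\end{abstract}

\maketitle

\section{Introduction}

A complex eigenvalue of a Markov chain describes a damped oscillation. Kolmogorov asked which frequencies and damping rates a chain with $n$ states can have. Dmitriev and Dynkin \cite{DD} and Karpelevich \cite{Kar} answered this question. The same problem for doubly stochastic matrices goes back to Perfect and Mirsky \cite{PM}; see \cite{VG} for recent work.

Quantum mechanics produces a smaller class of chains. A matrix is unistochastic if its entries are the squared moduli of the entries of a unitary matrix. Such matrices give the classical dynamics of quantum graphs \cite{Tan}, and their products describe sequences of complete projective measurements. For $n\geq 3$ they do not form a convex set \cite{BEKTZ}, and the invariant polygons on which the classical theory rests do not detect unitarity.

Their spectra were studied by \.Zyczkowski, Ku\'s, S\l omczy\'nski and Sommers \cite{ZKSS}. These authors showed that the points of a hypocycloid with $n$ cusps are eigenvalues, and conjectured the same for its interior. For $n=3$ they found numerically that no non-real eigenvalue lies outside the hypocycloid. For $n=4$ they found eigenvalues outside the hypocycloids. Rajchel-Mieldzio\'c, Korzekwa, Pucha\l a and \.Zyczkowski \cite{RKPZ} proved that the hypocycloid contains the spectrum when the unitary matrix is circulant. For general unistochastic matrices we know of no earlier restriction on the eigenvalue region beyond those valid for all doubly stochastic matrices.

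Similar curves appear for sparse graphs with short cycles. Boll\'e, Metz and Neri \cite{BMN} derived from the cavity method that the spectrum of a directed regular Husimi graph with cycles of length $\ell=3,4$ is bounded by a hypotrochoid, and they conjectured this for every $\ell$; see also \cite{ARS}. They closed their paper by suggesting a connection with the spectra of $\ell\times\ell$ unistochastic matrices.

In this work we prove that hypocycloids govern the spectra of all unistochastic matrices, and of all their products, up to a hyperbolic distance which is independent of the size. The main tool is an inequality, free of the dimension, which compares the characteristic polynomial of a normal matrix with that of its diagonal. The idea that a determinant obstructs almost commuting unitaries is due to Exel and Loring \cite{EL}. Integrality obstructions for diagonals of projections and of normal operators with finite spectrum were found by Kadison \cite{Kad} and Arveson \cite{Arv}. Here the spectrum is arbitrary, and the obstruction has to be quantitative.

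We then show that the bound has the correct order midway between any two consecutive roots of unity of order at most $n$, find the exponent of the cusps, and prove the two statements of \cite{ZKSS} on the interior of the hypocycloid and on $n=3$. We also make the connection with the curves of \cite{BMN} explicit. We do not determine the exact boundary for $n\ge4$, and the universal constant is not optimized.

\section{Sets of matrices and their spectra}

\subsection{Unistochastic matrices}
An $n\times n$ matrix $B$ is \emph{unistochastic} if $B_{ij}=|U_{ij}|^2$ for a unitary $U$. It is then doubly stochastic. Direct sums and tensor products of unistochastic matrices are unistochastic. For $n\ge 2$ we consider two subsets of the closure of the open unit disc $\D$:
\begin{itemize}
\item $\Sigma_n$, the compact set of eigenvalues of $n\times n$ unistochastic matrices;
\item $\widehat\Sigma_n$, the set of eigenvalues of finite products of such matrices.
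\end{itemize}
Both increase with $n$, and $\Sigma_n\subset\widehat\Sigma_n$. We put
\[
r_n(\theta)=\max\{r\ge0: re^{i\theta}\in\Sigma_n\}.
\]
A nonzero eigenvalue is written as $\lambda=e^{-\epsilon+i\theta}$ with $\epsilon\ge0$. For real $x$, the distance from $x$ to $2\pi\mathbb Z$ is denoted by $\|x\|$. The hyperbolic metric on $\D$ is $2|dz|/(1-|z|^2)$. The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{Hypocycloids and hypotrochoids}
For $\ell\ge3$ let $H_\ell$ be the closed region bounded by the hypocycloid
\begin{equation}\label{eq:hypo}
h_\ell(t)=\frac{(\ell-1)e^{it}+e^{-i(\ell-1)t}}{\ell},
\end{equation}
and let $H_2=[-1,1]$. We have $|h_\ell|\ge1-2/\ell$, and $\im(\bar h_\ell h_\ell')$ is a positive multiple of $1-\cos\ell t$. Hence $H_\ell$ is star-shaped about $0$. It contains the disc of radius $1-2/\ell$ and the segments from $0$ to the $\ell$-th roots of unity.

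The hypotrochoid which \cite{BMN} associates with a directed Husimi graph having $c$ cycles of length $\ell$ at each vertex is
\begin{equation}\label{eq:troch}
\Gamma_{\ell,c}=\Big\{se^{it}+\frac{c-1}{s^{\ell-1}}e^{-i(\ell-1)t}:t\in\mathbb R\Big\},
\qquad (c-1)\sum_{k=1}^{\ell-1}s^{-2k}=1,\quad s>0.
\end{equation}
We use this only as the definition of a curve, and we allow $c>1$ to be real.

\subsection{Results}

\begin{theorem}\label{th:main}
There is an absolute constant $K\ge2$ with the following property. If $n\ge2$ and $e^{-\epsilon+i\theta}\in\widehat\Sigma_n$, then
\begin{equation}\label{eq:main}
\|k\theta\|\le Kk\epsilon\qquad\text{for some }k\in\{1,\dots,n\}.
\end{equation}
Moreover $H_2\cup\dots\cup H_n\subset\Sigma_n$, and every point of $\widehat\Sigma_n\cap\D$ lies within hyperbolic distance $K$ of $H_2\cup\dots\cup H_n$.
\end{theorem}

Thus the frequency $\theta$ differs from the argument of a root of unity of order at most $n$ by at most $K$ times the damping rate.

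\begin{theorem}\label{th:gap}
Let $n\ge2$, and let $\theta_-<\theta_+$ be consecutive arguments of roots of unity of order at most $n$. For $\theta_-\le\theta\le\theta_+$,
\begin{equation}\label{eq:gap}
\frac{\min(\theta-\theta_-,\theta_+-\theta)}{2K}\le1-r_n(\theta)\le3(\theta_+-\theta_-).
\end{equation}
The areas of $\D\setminus\Sigma_n$ and $\D\setminus\widehat\Sigma_n$ lie between $C^{-1}n^{-2}\log n$ and $Cn^{-2}\log n$.
\end{theorem}

For doubly stochastic matrices the distance to the circle is smaller by a factor of order at least $n$ in the middle of each interval. Indeed, one of $e^{i\theta_\pm}$ has order $s>n/2$, and the regular $s$-gon, which consists of eigenvalues, comes within $C(\theta_+-\theta_-)/n$ of $e^{i\theta}$.

\begin{theorem}\label{th:cusp}
For each $n\ge2$ there is a constant $C_n$ such that every nonzero $\lambda\in\Sigma_n$ has the form $\zeta e^{-\epsilon+i\alpha}$, where $\zeta$ is a root of unity of order at most $n$ and $|\alpha|\le C_n\epsilon^{3/2}$. For $n\ge4$ the exponent $3/2$ cannot be increased at any of these roots.
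\end{theorem}

\begin{theorem}\label{th:husimi}
For $\ell\ge3$ and $\lambda\neq0$ the following are equivalent:
\begin{enumerate}
\item $\lambda$ is an eigenvalue of an $\ell\times\ell$ unistochastic matrix, with an eigenvector whose entries all have the same modulus;
\item $\lambda\in H_\ell$;
\item $c\lambda\in\Gamma_{\ell,c}$ for a real $c\ge\ell/(\ell-1)$.
\end{enumerate}
The number $c$ in {\rm(3)} is unique. Furthermore, $\Sigma_3=H_2\cup H_3$.
\end{theorem}

\section{Spectral analysis of unistochastic matrices of arbitrary size}\label{sec:main}

The proof of \eqref{eq:main} has four steps. First, we regard the entries of an eigenvector as points in the plane and measure the energy which they lose under the matrix. Second, unitarity shows that the phase of the polynomial with these roots is almost invariant under rotation by $\theta$. Its Fourier series on a circle is therefore concentrated on frequencies $k$ for which $\|k\theta\|$ is small. Third, if \eqref{eq:main} fails, the points are spread evenly in angle. Finally, this forces the Fourier series to concentrate near the number of points outside the circle, which gives a contradiction.

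An eigenvalue of modulus one of an $n\times n$ stochastic matrix is a root of unity of order at most $n$, by the Perron--Frobenius theorem. We may thus assume throughout this section that
\[
Bv=\lambda v,\qquad v\ne0,\qquad\lambda=e^{-\epsilon+i\theta},\qquad\epsilon>0,
\]
where $B$ is a product of $n\times n$ unistochastic matrices. The columns of $B$ sum to one and $\lambda\ne1$, so
\begin{equation}\label{eq:sumzero}
\sum_iv_i=0.
\end{equation}

\subsection{Energy formulation of the eigenvalue equation}
Let $N(\rho)=\#\{i:|v_i|\ge\rho\}$. We scale $v$ so that $\rho^{7/4}N(\rho)$ is maximal at $\rho=1$, and set
\[
N_0=N(1)\in\{1,\dots,n\},\qquad E=\epsilon N_0 .
\]
Then $N(\rho)\le N_0\rho^{-7/4}$ for all $\rho>0$. In particular $N(1/4)\le12N_0$, and integration gives
\begin{equation}\label{eq:norm}
\sum_i\min(|v_i|^2,|v_i|^{3/2})\le14N_0 .
\end{equation}

Put $\jb z=(1+|z|^2)^{1/2}$ and $\varphi(z)=\jb z^{3/2}$. Differentiating in the radial and angular directions shows that the real Hessian satisfies
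\begin{equation}\label{eq:hess}
\nabla^2\varphi(z)\ge\tfrac34\jb z^{-1/2}I .
\end{equation}
The energy lost in passing from a vector $x$ to a vector $y$ is defined as
\[
\cE(x,y)=\sum_j\varphi(x_j)-\sum_i\varphi(y_i).
\]
Since $|z||\nabla\varphi(z)|=\frac32|z|^2\jb z^{-1/2}$, eq.~\eqref{eq:norm} gives
\begin{equation}\label{eq:loss}
\cE(v,\lambda^mv)\le21mE,\qquad m=0,1,2,\dots
\end{equation}

\begin{lemma}\label{lem:test}
If $f:\C\to\C$ is of class $C^2$ and $|\nabla^2f(z)|\le A\jb z^{-1/2}$ for all $z$, then
\[
\Big|\sum_if(v_i)-\sum_if(e^{i\theta}v_i)\Big|\le CAE .
\]
\end{lemma}

\begin{proof}
We may take $f$ real and, by \eqref{eq:sumzero}, assume $\nabla f(0)=0$. Since $B$ is doubly stochastic, Jensen's inequality gives $\sum g(\lambda v_i)\le\sum g(v_i)$ for every convex $g$. The functions $\frac43A\varphi\pm f$ are convex by \eqref{eq:hess}. Hence $|\sum f(v_i)-\sum f(\lambda v_i)|\le28AE$ by \eqref{eq:loss}.

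Also $|\nabla f(z)|\le2A\min(|z|,|z|^{1/2})$. Together with \eqref{eq:norm}, this gives $\sum|f(\lambda v_i)-f(e^{i\theta}v_i)|\le28AE$.
\end{proof}

\subsection{The phase of the characteristic polynomial}
Unitarity enters through the following inequality, proved in appendix \ref{app}. Here $\Arg$ takes values in $(-\pi,\pi]$.

\begin{proposition}\label{prop:phase}
Let $B'$ be a product of unistochastic matrices of any size, and let $y=B'x$. Then
\begin{equation}\label{eq:phase}
\int_\D\Big|\Arg\prod_i\frac{x_i-z}{y_i-z}\Big|^2d^2z\le C\,\cE(x,y).
\end{equation}
The constant depends neither on the size nor on the number of factors.
\end{proposition}

This fails for doubly stochastic matrices. If $x$ lists the $n$-th roots of unity and $y$ the midpoints of consecutive roots, the left side tends to $\pi^3$ as $n\to\infty$, while $\cE(x,y)$ is of order $1/n$.

We introduce
\[
P(z)=\prod_i\Big(1-\frac{v_i}z\Big),\qquad
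G(z)=-\frac{zP'(z)}{P(z)}=\sum_i\frac{v_i}{v_i-z},\qquad
\psi=\frac P{|P|}.
\]
We work on the circles $|z|=\rho$ with $\rho\in J=[1/4,1/2]$, omitting the finitely many that contain some $v_i$. Norms on a circle refer to $d\phi/2\pi$. We expand
\[
\psi(\rho e^{i\phi})=\sum_{k\in\mathbb Z}a_k(\rho)e^{-ik\phi},\qquad\sum_k|a_k(\rho)|^2=1 .
\]

\begin{lemma}\label{lem:res}
There is an absolute constant $C_1$ such that, for all $T>0$,
\[
\int_J\ \sum_{k:\,\|k\theta\|>TE}|a_k(\rho)|^2\,d\rho\le\frac{C_1}T .
\]
\end{lemma}

\begin{proof}
Let $\mathcal A=\{z:|z|\in J\}$. Proposition \ref{prop:phase} for $B'=B^m$, together with \eqref{eq:loss}, gives
\[
\int_{\mathcal A}|\psi(z)-\psi(\lambda^{-m}z)|^2d^2z\le CmE .
\]
We next remove the modulus of $\lambda$. For $t\ge0$ and $u_i=e^{-t}v_i$, eq.~\eqref{eq:sumzero} gives
\[
G(e^tz)=\sum_i\frac{u_i^2}{z(u_i-z)} .
\]
The norm of this function in $L^1(\mathcal A)$ is at most $C\sum_i\min(|u_i|^2,|u_i|)\le CN_0$. For almost every $z$ we have $|\psi(e^{m\epsilon}z)-\psi(z)|\le\int_0^{m\epsilon}|G(e^tz)|\,dt$. Since $|\psi|=1$, it follows that
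\[
\int_{\mathcal A}|\psi(z)-\psi(e^{-im\theta}z)|^2d^2z\le CmE .
\]
By Parseval's identity,
\[
\int_J\sum_k|a_k(\rho)|^2(1-\cos km\theta)\,d\rho\le CmE .
\]
Average over $0\le m<M$, where $M=\lceil2\pi/(TE)\rceil$. The right side is at most $2\pi C/T$. If $\|k\theta\|>TE$, the average of $\cos km\theta$ is at most $\pi/(M\|k\theta\|)\le1/2$.
\end{proof}

The lemma already settles matrices of bounded size. On a circle with $\rho\in J$, Jensen's formula gives $\|P\|_1\ge\prod_i\max(1,|v_i|/\rho)\ge2$. Moreover $P=1+\sum_{k=1}^np_ke^{-ik\phi}$ with $|p_k|\le\|P\|_1$. Integrating $P\bar\psi=|P|$ yields
\[
\|P\|_1\le1+\|P\|_1\sum_{k=1}^n|a_k| ,
\]
so $|a_k|\ge1/(2n)$ for some $k\in\{1,\dots,n\}$. Take $T=32C_1n^2$ and a radius for which the sum in Lemma \ref{lem:res} is at most $1/(8n^2)$. We obtain
\begin{equation}\label{eq:small}
\|k\theta\|\le32C_1n^3\epsilon\qquad\text{for some }k\in\{1,\dots,n\}.
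\end{equation}
It remains to prove \eqref{eq:main} for $n$ larger than an absolute constant.

\subsection{The angular distribution of the eigenvector}
Put $K_0=16C_1$, and call an integer $k$ \emph{resonant} if $\|k\theta\|\le K_0E$. There are arbitrarily large resonant integers, by Dirichlet's theorem. Let $k_*$ be the smallest one exceeding $n$, and define
\[
d(\rho)=\min\big(N_0/2,\;k_*-N(\rho)\big),\qquad d_0=\min(N_0/2,\;k_*-n).
\]
The function $d$ is nondecreasing, and $d(\rho)\ge d_0\ge1/2$.

Suppose that, for some $K\ge4K_0$,
\begin{equation}\label{eq:contra}
\|k\theta\|>Kk\epsilon\qquad\text{for all }k\in\{1,\dots,n\}.
\end{equation}
We claim that
\begin{equation}\label{eq:divisor}
\|j\theta\|\ge\frac{KE}{4d_0}\qquad\text{for }1\le j\le n/2 .
\end{equation}
If $d_0=N_0/2$, this follows at once from \eqref{eq:contra}. If $d_0=k_*-n$, let $m=\lceil d_0/j\rceil\le d_0$. Then $k=k_*-mj$ lies in $(n/2,n]$, and
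\[
KE/2\le Kn\epsilon/2<\|k\theta\|\le K_0E+d_0\|j\theta\| .
\]
This proves \eqref{eq:divisor}.

The mean of $G$ on the circle $|z|=\rho$ is $N(\rho)$. We denote the fluctuation on this circle by
\[
\Lambda(\rho)=\|G-N(\rho)\|_1 .
\]

\begin{lemma}\label{lem:good}
If \eqref{eq:contra} holds and both $K$ and $n$ exceed a suitable absolute constant, then the set of $\rho\in J$ with $\Lambda(\rho)\le d(\rho)/8$ has measure at least $1/8$.
\end{lemma}

\begin{proof}
Fix a smooth function $\chi:[0,\infty)\to[0,1]$ which vanishes on $[0,1/2]$ and equals $1$ on $[1,\infty)$. For $0<\delta\le1/10$ and $|z|\in J$ let
\[
f_z(w)=\frac{w}{w-z}\,\chi\Big(\frac{|w-z|}\delta\Big),\qquad G_\delta(z)=\sum_if_z(v_i).
\]
We have $|\nabla^2f_z(w)|\le C\delta^{-3}\jb w^{-1/2}$ and $f_{e^{-i\theta}z}(w)=f_z(e^{i\theta}w)$. Lemma \ref{lem:test} gives
\[
|G_\delta(z)-G_\delta(e^{-i\theta}z)|\le C\delta^{-3}E .
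\]
Direct differentiation gives $|\partial_\phi^2G_\delta(\rho e^{i\phi})|\le C\delta^{-3}n$. Hence the Fourier coefficients $g_j$ of $G_\delta$ on the circle satisfy
\[
\sum_j\|j\theta\|^2|g_j|^2\le C\delta^{-6}E^2,\qquad\sum_jj^4|g_j|^2\le C\delta^{-6}n^2 .
\]
For $1\le|j|\le n/2$ we use the first bound and \eqref{eq:divisor}. For $|j|>n/2$ we use the second. Since $d_0\ge1/2$, we find
\[
\|G_\delta-g_0\|_2\le C\delta^{-3}d_0\eta,\qquad\eta=K^{-1}+n^{-1}.
\]
Consequently
\begin{equation}\label{eq:Lambda}
\Lambda(\rho)\le2\|G-G_\delta\|_1+C\delta^{-3}d_0\eta .
\end{equation}

We choose $\delta$ according to the size of $d(\rho)$. The intervals
\[
J_m=\{\rho\in J:2^md_0\le d(\rho)<2^{m+1}d_0\},\qquad m\ge0,
\]
partition $J$. At most $48\cdot2^md_0$ of the numbers $|v_i|$ lie in the interior of $J_m$. Indeed, if that interior is nonempty, their number is $N(\rho_1)-N(\rho_2)$ for suitable $\rho_1<\rho_2$ in $J_m$. This is at most $\min(12N_0,\,k_*-N(\rho_2))\le24d(\rho_2)$.

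Let $\delta_m=2^{-m/4}\delta_0$ with $\delta_0\le1/10$. Let $J_m'$ consist of the points of $J_m$ at distance more than $\delta_m$ from its endpoints. The parts removed have total measure at most $C\delta_0$.

For $|z|\in J_m'$, only those $v_i$ whose modulus is interior to $J_m$ contribute to $G-G_{\delta_m}$. Each contribution is supported in $|z-v_i|\le\delta_m$ and bounded by $1/|z-v_i|$, so its area integral is at most $2\pi\delta_m$. Eq.~\eqref{eq:Lambda} now gives
\[
\sum_m\int_{J_m'}\frac{\Lambda(\rho)}{d(\rho)}\,d\rho
\le C\sum_m\big(\delta_m+2^{-m}\delta_m^{-3}\eta\big)
\le C\big(\delta_0+\delta_0^{-3}\eta\big).
\]
Choose first $\delta_0$ and then $\eta$ small enough. Since $J$ has length $1/4$, Markov's inequality proves the lemma.
\end{proof}

\subsection{The bound on the eigenvalues}
Assume \eqref{eq:contra}, with $K\ge 4K_0$ and $n$ as in Lemma \ref{lem:good}. By that lemma and by Lemma \ref{lem:res} with $T=K_0$, there is a radius $\rho\in J$ such that
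\begin{equation}\label{eq:radius}
\Lambda(\rho)\le\frac{d(\rho)}8,\qquad\sum_{k\text{ not resonant}}|a_k(\rho)|^2\le\frac12 .
\end{equation}
We fix this radius and drop it from the notation.

The function $\tilde\psi(\phi)=e^{iN\phi}\psi(\rho e^{i\phi})$ has modulus one, and its derivative has modulus $|N-\re G|$. For $y>0$ we therefore have
\[
\sum_k|a_k|^2\big(1-\cos((k-N)y)\big)=\tfrac12\|\tilde\psi(\cdot+y)-\tilde\psi\|_2^2
\le\|\tilde\psi(\cdot+y)-\tilde\psi\|_1\le y\Lambda .
\]
Average over $0\le y\le2/d$. If $|k-N|\ge d$, the average of the cosine is at most $1/2$. Hence
\[
\sum_{|k-N|\ge d}|a_k|^2\le\frac{2\Lambda}d\le\frac14 .
\]
Comparison with \eqref{eq:radius} gives a resonant $k$ with $|k-N|<d$.

Since $N\ge N_0$, the definition of $d$ implies $N_0/2<k<k_*$. By the choice of $k_*$ we then have $1\le k\le n$. But
\[
\|k\theta\|\le K_0\epsilon N_0\le2K_0k\epsilon,
\]
which contradicts \eqref{eq:contra}. Thus \eqref{eq:main} holds for large $n$. By \eqref{eq:small}, it holds for all $n$ after $K$ is increased.

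By \eqref{eq:main} there is a root of unity $e^{i\theta_0}$ of order at most $n$ with $|\theta-\theta_0|\le K\epsilon$. The point $|\lambda|e^{i\theta_0}$ belongs to $H_2\cup\dots\cup H_n$. The circular arc from $\lambda$ to this point has hyperbolic length at most $K\epsilon/\sinh\epsilon\le K$. The inclusion $H_\ell\subset\Sigma_\ell$ is shown in the next subsection, and it completes the proof of Theorem \ref{th:main}.

\section{The spectral boundaries}

We now examine the boundary more closely. We first obtain the hypocycloids and relate them to the Husimi curves. We then study the boundary between two roots of unity and near a root of unity. Finally we solve the case $n=3$.

\subsection{Hypocycloids and directed Husimi graphs}
We prove the equivalences in Theorem \ref{th:husimi}. We use the known description of the traces of special unitary matrices \cite{Kai}:
\[
H_\ell=\{\ell^{-1}\Tr M:M\in SU(\ell)\},\qquad\ell\ge2 .
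\]

Suppose that (1) holds with $B_{ij}=|U_{ij}|^2$ and $|v_i|=1$, and let $D=\diag(v)$. Every diagonal entry of $UDU^*D^{-1}\in SU(\ell)$ equals $\lambda$. This gives (2).

Conversely, the eigenvalues of $M\in SU(\ell)$ have product one. They can therefore be written as $u_{p+1}\bar u_p$, with $p\in\mathbb Z/\ell\mathbb Z$ and $|u_p|=1$. For $\omega=e^{2\pi i/\ell}$, the circulant matrix $U_{jk}=\ell^{-1}\sum_pu_p\omega^{p(j-k)}$ is unitary, and
\[
\sum_k|U_{jk}|^2\omega^k=\Big(\frac1\ell\sum_pu_{p+1}\bar u_p\Big)\omega^j .
\]
Thus (2) implies (1), and $H_\ell\subset\Sigma_\ell$ for all $\ell\ge2$.

For (3), put $s=e^x$ in \eqref{eq:troch}. As $x$ increases from $0$ to $\infty$, $c$ increases from $\ell/(\ell-1)$ to $\infty$. At $x=0$ the curve $c^{-1}\Gamma_{\ell,c}$ is exactly the hypocycloid \eqref{eq:hypo}. For $x>0$, summing the geometric series shows that it is
\[
\Phi(x,t)=ae^{it}+be^{-i(\ell-1)t},\qquad
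a=\frac{\sinh((\ell-1)x)}{\sinh\ell x},\quad b=\frac{\sinh x}{\sinh\ell x}.
\]
The Jacobian $\im(\overline{\partial_x\Phi}\,\partial_t\Phi)$ is an affine function of $\cos\ell t$. At $\cos\ell t=\pm1$ it equals $(a'\pm b')(a\mp(\ell-1)b)$. We have $a>(\ell-1)b>0$, and both
\[
a+b=\frac{\cosh((\ell-2)x/2)}{\cosh(\ell x/2)},\qquad
a-b=\frac{\sinh((\ell-2)x/2)}{\sinh(\ell x/2)}
\]
have negative derivative. Hence the Jacobian is everywhere negative.

The curves $\Phi(x,\cdot)$ tend uniformly to $h_\ell$ as $x\to0$ and to $0$ as $x\to\infty$. The number of preimages of a nonzero point off the hypocycloid is therefore the winding number of $h_\ell$ around it: one inside, and zero outside. Since $\Phi$ is an open map, it also omits the hypocycloid itself. This proves that (2) and (3) are equivalent, and that $c$ is unique.

The endpoint $c=\ell/(\ell-1)$ is the value at which the branching number $(c-1)(\ell-1)$ of the Husimi graph equals one.

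\subsection{The boundary between two roots of unity}
We prove Theorem \ref{th:gap}. The lower bound in \eqref{eq:gap} follows from \eqref{eq:main} and from $1-e^{-u}\ge u/2$ for $0\le u\le1$. It holds for $\widehat\Sigma_n$ as well.

We recall the standard facts on Farey fractions. The intervals $[\theta_-,\theta_+]$ correspond bijectively to ordered pairs of coprime integers $q,s\le n$ with $q+s>n$. These integers are the orders of $e^{i\theta_-}$ and $e^{i\theta_+}$, and the length of the interval is $g=2\pi/(qs)$.

For the upper bound we may assume $\theta_-<\theta<\theta_+$ and, by complex conjugation, $q<s$. If $q\le4$, the inclusion $H_n\subset\Sigma_n$ gives $1-r_n(\theta)\le2/n\le3g$.

For $q\ge5$ we couple two cycles by a rotation. Interpolations of this kind between permutation matrices were considered in \cite{ZKSS}. Put $a=q\lfloor s/q\rfloor$ and $b=s-a$, so that $1\le b<a$. Let $U$ be the $s\times s$ orthogonal matrix with $U_{i,i+1}=1$ for $i\ne a,s$, and with the block
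\[
\begin{pmatrix}\sqrt{1-t}&\sqrt t\\-\sqrt t&\sqrt{1-t}\end{pmatrix},\qquad0<t\le1,
\]
in rows $a,s$ and columns $1,a+1$. For $|\lambda|<1$ consider the vector
\[
v_i=\frac{\lambda^{i-1}}{1-\lambda^a}\quad(1\le i\le a),\qquad
v_{a+i}=-\frac{\lambda^{i-1}}{1-\lambda^b}\quad(1\le i\le b).
\]
It is an eigenvector of $(|U_{ij}|^2)$ with eigenvalue $\lambda$ provided that
\[
\frac1{1-\lambda^a}+\frac1{1-\lambda^b}=\frac1t .
\]
The real part of the left side always exceeds one. Hence $\lambda\in\Sigma_n$ as soon as its imaginary part vanishes.

Let $x=a(\theta-\theta_-)$ and $y=x+s(\theta_+-\theta)$. Modulo $2\pi$ we have $a\theta=x$ and $b\theta=-y$, and $0<x<y<sg\le2\pi/5$. For $\lambda=e^{-\epsilon+i\theta}$ the condition becomes
\begin{equation}\label{eq:twocycle}
\frac{\sin x}{\cosh a\epsilon-\cos x}=\frac{\sin y}{\cosh b\epsilon-\cos y}.
\end{equation}
At $\epsilon=0$ the left side is larger, since $\cot(x/2)>\cot(y/2)$. Define $\epsilon_1>0$ by
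\[
\tanh^2(a\epsilon_1/2)=\tan(x/2)\tan(y/2).
\]
At $\epsilon_1$ the two sides would be equal if $b$ were replaced by $a$. As $b<a$, the right side is larger there. So \eqref{eq:twocycle} has a solution in $(0,\epsilon_1)$. Using $\operatorname{artanh}(\tan u)\le3u/2$ on $[0,\pi/5]$ and $a>s/2$, we get $\epsilon_1\le3y/(2a)\le3g$. This proves \eqref{eq:gap}.

It remains to estimate the areas. At most $2q$ intervals have smaller denominator $q$. For $q\le n/2$ their number is twice Euler's totient of $q$. The larger denominator always lies in $(n/2,n]$. Therefore $\sum g^2$, taken over all intervals, is of order $n^{-2}\log n$. Integrating the lower bound in \eqref{eq:gap} gives the lower bound on both areas.

Tensoring with $2\times2$ unistochastic matrices shows that $t\lambda\in\Sigma_{2m}$ whenever $\lambda\in\Sigma_m$ and $0\le t\le1$. For $n\ge4$, the set $\Sigma_n$ thus contains all $re^{i\theta}$ with $0\le r\le r_{\lfloor n/2\rfloor}(\theta)$. The upper bound in \eqref{eq:gap} now gives the upper bound on the areas, which is trivial for $n\le3$.

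\subsection{The cusps}
We prove Theorem \ref{th:cusp}. In this subsection the constants in $O(\cdot)$ may depend on $n$. Let $B_{ij}=|U_{ij}|^2$, $Bv=\lambda v$ and $\sum|v_i|^2=1$. By Theorem \ref{th:main}, $\lambda=\zeta e^{-\epsilon+i\alpha}$, where $\zeta$ has order $q\le n$ and $|\alpha|\le K\epsilon$. We may assume that $\epsilon$ is positive and small in terms of $n$.

For a convex function $f$ we have
\[
\sum_if(v_i)-\sum_if(\lambda v_i)=\sum_i\Big[\sum_jB_{ij}f(v_j)-f(\lambda v_i)\Big],
\]
and every bracket is nonnegative. Fix an index $i_0$, and add these identities for the functions $f(z)=|\zeta^kz-\lambda v_{i_0}|$, $0\le k<q$. The resulting left side would vanish if $\lambda v_i$ were replaced by $\zeta v_i$ in the argument of $f$, so it is $O(\epsilon)$. Keeping only the bracket with $k=0$ and $i=i_0$, and using $\lambda=\zeta+O(\epsilon)$, we obtain
\begin{equation}\label{eq:tension}
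\sum_jB_{ij}|v_j-\zeta v_i|=O(\epsilon)\qquad\text{for every }i .
\end{equation}

By Birkhoff's theorem there is a permutation $\sigma$ with $B_{i\sigma(i)}\ge1/n!$ for all $i$. Hence $v_{\sigma(i)}=\zeta v_i+O(\epsilon)$. Let $u$ be the orthogonal projection of $v$ on the space of vectors satisfying $u_{\sigma(i)}=\zeta u_i$. There are finitely many pairs $(\sigma,\zeta)$, so $u=v+O(\epsilon)$. By \eqref{eq:tension}, the unitary matrix $W$ defined by $W_{\sigma(i)j}=U_{ij}$ satisfies
\begin{equation}\label{eq:tame}
|W_{ij}|^2|u_i-u_j|=O(\epsilon).
\end{equation}
The eigenvalue equation gives $\sum_{ij}|W_{ij}|^2\bar u_iv_j=\bar\zeta\lambda\sum_i|u_i|^2$. From \eqref{eq:tame} and the orthogonality of $u$ and $v-u$ we also get
\[
\sum_{ij}|W_{ij}|^2\bar u_i(v_j-u_j)=\sum_j\bar u_j(v_j-u_j)+O(\epsilon^2)=O(\epsilon^2).
\]
Subtracting and taking imaginary parts, we arrive at
\begin{equation}\label{eq:alpha}
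e^{-\epsilon}\sin\alpha\sum_i|u_i|^2=\Omega(W,W^*)+O(\epsilon^2),
\qquad
\Omega(A,A')=\sum_{ij}A_{ij}A'_{ji}\im(\bar u_iu_j).
\end{equation}

The bilinear form $\Omega$ is antisymmetric, and $\Omega(I,\cdot)=0$. Its cyclic sums are area cocycles in the sense of Connes \cite{Con}:
\begin{equation}\label{eq:cocycle}
\Omega(AA',A'')+\Omega(A'A'',A)+\Omega(A''A,A')=\sum_{ijk}A_{ij}A'_{jk}A''_{ki}\,S_{ijk}.
\end{equation}
Here $S_{ijk}=\im(\bar u_iu_k+\bar u_ju_i+\bar u_ku_j)$ is, up to sign, twice the area of the triangle $u_iu_ju_k$. It is bounded by the product of the two shorter sides, and all sides are at most $2$. Thus
\[
|S_{ijk}|\le2\,|u_i-u_j|^{1/2}|u_j-u_k|^{1/2}|u_k-u_i|^{1/2}.
\]
The triangle inequality for $|u_i-u_j|^{1/2}$ shows that \eqref{eq:tame} also holds for the powers $I,W,\dots,W^n$. So \eqref{eq:cocycle} is $O(\epsilon^{3/2})$ when $A,A',A''$ are such powers.

Fix $1\le m\le n$ and put $\Omega_b=\Omega(W^{m-b},W^b)$. Taking $(A,A',A'')=(W^{m-b-1},W^b,W)$ gives
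\[
\Omega_{b+1}=\Omega_b+\Omega_1+O(\epsilon^{3/2}),\qquad0\le b<m .
\]
Since $\Omega_0=\Omega_m=0$, we conclude that $\Omega(W^{m-1},W)=O(\epsilon^{3/2})$. By the Cayley--Hamilton theorem, $W^*=W^{-1}$ is a linear combination of $I,W,\dots,W^{n-1}$ with coefficients of modulus at most $2^n$. Therefore $\Omega(W,W^*)=O(\epsilon^{3/2})$, and \eqref{eq:alpha} gives $\alpha=O(\epsilon^{3/2})$.

If $n\ge4$, every root of unity of order at most $n$ is a cusp of some $H_\ell\subset\Sigma_n$ with $3\le\ell\le n$. The rotational symmetry of $H_\ell$ and the expansion
\[
h_\ell(t)=1-\tfrac12(\ell-1)t^2+\tfrac i6(\ell-1)(\ell-2)t^3+O(t^4)
\]
show that the exponent $3/2$ is attained there.

\subsection{The exact boundary for $n=3$}
To finish the proof of Theorem \ref{th:husimi} we show that every non-real $\lambda\in\Sigma_3$ lies in $H_3$. The classical equation of the deltoid reads
\[
H_3=\{\lambda:Q(\lambda)\ge0\},\qquad Q(\lambda)=1-6|\lambda|^2+8\re\lambda^3-3|\lambda|^4 .
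\]
Index the rows and columns of $B$ by $\mathbb Z/3\mathbb Z$, and let $\omega=e^{2\pi i/3}$. The numbers $y_j=\sum_kB_{jk}\omega^k$ sum to zero, so
\[
y_j=\beta\omega^j+\gamma\omega^{-j},\qquad3B_{jk}=1+2\re(y_j\omega^{-k})
\]
for some $\beta,\gamma\in\C$. On the vectors with zero sum, $B$ has trace $2\re\beta$ and determinant $|\beta|^2-|\gamma|^2$. A non-real eigenvalue therefore satisfies
\[
\re\lambda=\re\beta,\qquad|\lambda|^2=|\beta|^2-|\gamma|^2,\qquad
\re\lambda^3=\re\beta^3+3|\gamma|^2\re\beta .
\]

Put $p_k=B_{1k}B_{2k}$. Rows $1$ and $2$ of $U$ are orthogonal, so the numbers $\sqrt{p_k}$ are the sides of a possibly degenerate triangle; this is the well-known chain-link condition \cite{BEKTZ}. By Heron's formula, $(\sum p_k)^2\ge2\sum p_k^2$, or equivalently $\sum p_k\ge2|\sum p_k\omega^k|$. In terms of the $y_j$ this becomes
\begin{align*}
0&\le(1+2\re y_1\bar y_2)^2-4|y_1+y_2+\bar y_1\bar y_2|^2\\
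&=1-6(|\beta|^2+|\gamma|^2)+8\re(\beta^3+\gamma^3)-3(|\beta|^2-|\gamma|^2)^2\\
&=Q(\lambda)-12|\gamma|^2(1+2\re\beta)+8\re\gamma^3 .
\end{align*}
Finally, $3B_{jj}=1+2\re\beta+2\re(\gamma\omega^j)$ is nonnegative for all $j$, and $2\re(\gamma\omega^j)\le-|\gamma|$ for some $j$. Hence $1+2\re\beta\ge|\gamma|$, and $Q(\lambda)\ge4|\gamma|^3\ge0$.

\section{Conclusion}

We have determined the eigenvalue region of unistochastic matrices, and of their products, up to a hyperbolic distance which is uniform in the size. Midway between two consecutive roots of unity, the distance from this region to the unit circle is comparable to the spacing of the roots. The hypocycloids which approximate the region are swept out by the rescaled hypotrochoids of directed Husimi graphs, and their boundaries are reached at branching number one.

The exact boundary for $n\ge4$ remains open. In particular, we have not decided whether $\Sigma_n$ coincides with $H_n$ in the sector $|\arg\lambda|\le2\pi/n$. By Theorem \ref{th:husimi}, a counterexample would need an eigenvector of non-constant modulus. The best value of $K$ and the growth of the best $C_n$ are also unknown.

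\appendix
\section{Perturbation determinants of normal matrices}\label{app}

We prove Proposition \ref{prop:phase}. Counting eigenvalues by Jensen's formula is a standard device for perturbation determinants; see \cite{Sim}. We use two classical results.
\begin{itemize}
\item Weyl's inequality \cite{Sim}: if $z_i$ are the eigenvalues of a matrix $A$, then $\prod_i(1+|z_i|^2)\le\det(I+AA^*)$.
\item The Calder\'on--Zygmund inequality for the Beurling transform \cite[Ch.~II]{Ste}: if $\nu$ is a finite complex measure carried by a compact set of zero area, then for $t>0$
\begin{equation}\label{eq:CZ}
\operatorname{area}\Big\{z:\Big|\int\frac{d\nu(w)}{(w-z)^2}\Big|>t\Big\}\le\frac{C|\nu|(\C)}t .
\end{equation}
This follows from the usual statement for integrable functions by smoothing $\nu$ and applying Fatou's lemma off its support.
\end{itemize}

\subsection{Reduction to a perturbation with zero diagonal}
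Let $B'=B_L\cdots B_1$, and put $x^0=x$ and $x^t=B_tx^{t-1}$. The unistochastic matrix $B_1\oplus\dots\oplus B_L$ maps $(x^0,\dots,x^{L-1})$ to $(x^1,\dots,x^L)$. The intermediate vectors cancel on both sides of \eqref{eq:phase}. It thus suffices to treat a single matrix $B'_{ij}=|U_{ij}|^2$, with a constant independent of its size. The left side of \eqref{eq:phase} is at most $\pi^3$, so we may also assume $\cE=\cE(x,y)\le1$.

Since $y=B'x$ and $B'$ is doubly stochastic,
\[
\cE=\sum_{ij}B'_{ij}\big[\varphi(x_j)-\varphi(y_i)-\nabla\varphi(y_i)\cdot(x_j-y_i)\big].
\]
By \eqref{eq:hess}, each bracket is at least $\frac38|x_j-y_i|^2\max(\jb{x_j},\jb{y_i})^{-1/2}$. Hence
\[
\kappa:=\sum_{ij}|U_{ij}|^2\frac{|x_j-y_i|^2}{\jb{x_j}\jb{y_i}}\le\frac83\,\cE .
\]

Let $X=\diag(x)$, $Y=\diag(y)$ and $V=UXU^*-Y$. The diagonal of $V$ vanishes, and
\begin{equation}\label{eq:det}
F(z):=\prod_i\frac{x_i-z}{y_i-z}=\det(I+Z_z),\qquad Z_z=(Y-z)^{-1}V .
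\end{equation}
We factor the weighted matrix $\tilde V=\jb Y^{-1/2}V\jb Y^{-1/2}$ as
\[
\tilde V=\Big[\jb Y^{-1/2}(UX-YU)\jb X^{-1/2}\Big]\Big[\jb X^{1/2}U^*\jb Y^{-1/2}\Big].
\]
The first factor has Hilbert--Schmidt norm $\sqrt\kappa$. The second differs from $U^*$ by a matrix of Hilbert--Schmidt norm at most $\sqrt\kappa$. This follows from $(\sqrt{a/b}-1)^2\le(a-b)^2/(ab)$ for $a,b>0$, and from $|\jb{x_j}-\jb{y_i}|\le|x_j-y_i|$. Therefore
\begin{equation}\label{eq:HS}
\|\tilde V\|_{\rm HS}^2\le\kappa(1+\sqrt\kappa)^2\le C\cE .
\end{equation}

\subsection{The eigenvalues of $Z_z$}
The probability measure $d\mu=d^2z/(\pi\jb z^4)$ satisfies $\int\log|a-z|\,d\mu(z)=\log\jb a$. For $s\in\C$, let $z_i(s)$ be the eigenvalues of $Y+sV$. Then
\[
\int\log|\det(I+sZ_z)|\,d\mu(z)=\sum_i\log\jb{z_i(s)}-\sum_i\log\jb{y_i}.
\]
The matrix $Y+sV$ is similar to $A=Y+s\jb Y\tilde V$. We apply Weyl's inequality and then Hadamard's inequality. Since $\tilde V$ has zero diagonal,
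\[
\prod_i\jb{z_i(s)}^2\le\prod_i(I+AA^*)_{ii}=\prod_i\jb{y_i}^2\Big(1+|s|^2\sum_j|\tilde V_{ij}|^2\Big).
\]
It follows that
\[
\int\log|\det(I+sZ_z)|\,d\mu(z)\le\tfrac12|s|^2\|\tilde V\|_{\rm HS}^2 .
\]

Let $\xi$ run over the eigenvalues of $Z_z$, with multiplicity. By Jensen's formula, the mean of $\log|1+s\xi|$ over $|s|=2/t$ is $\log^+(2|\xi|/t)$. The density of $\mu$ is bounded below on $\D$, so \eqref{eq:HS} gives
\[
\int_\D\#\{\xi:|\xi|>t\}\,d^2z\le\frac{C\cE}{t^2},\qquad t>0 .
\]
In particular, the set $\mathcal B$ of $z\in\D$ at which some $|\xi|$ exceeds $1/2$ has area at most $C\cE$. Integrating the same bound against $3t^2dt$ over $[0,1/2]$ gives
\begin{equation}\label{eq:cubic}
\int_{\D\setminus\mathcal B}\sum_\xi|\xi|^3\,d^2z\le C\cE .
\end{equation}
Since $\Tr Z_z=0$, expanding the logarithm in \eqref{eq:det} yields
\begin{equation}\label{eq:expand}
|\Arg F(z)|\le\tfrac12|\Tr Z_z^2|+\sum_\xi|\xi|^3,\qquad z\in\D\setminus\mathcal B .
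\end{equation}

\subsection{The quadratic term}
We have
\[
\Tr Z_z^2=\sum_{ij}\tilde V_{ij}\tilde V_{ji}\frac{\jb{y_i}\jb{y_j}}{(y_i-z)(y_j-z)},
\qquad\sum_{ij}|\tilde V_{ij}\tilde V_{ji}|\le\|\tilde V\|_{\rm HS}^2\le C\cE .
\]
The function $z\mapsto\jb a/|a-z|$ has norm at most $C$ in $L^1(\D)$ for every $a\in\C$, and it is bounded by $C$ on $\D$ when $|a|>2$. The terms with $\max(|y_i|,|y_j|)>2$ thus have total norm at most $C\cE$ in $L^1(\D)$.

For the other terms we use, off the segment $[a,b]$, the identity
\[
\frac1{(a-z)(b-z)}=\int_0^1\frac{du}{(ua+(1-u)b-z)^2}.
\]
Their sum equals $\int(w-z)^{-2}d\nu(w)$, where $\nu$ is carried by finitely many segments and $|\nu|(\C)\le C\cE$. Hence \eqref{eq:CZ} applies to it.

Combining these bounds with \eqref{eq:cubic}, \eqref{eq:expand} and Markov's inequality, we obtain
\[
\operatorname{area}\{z\in\D:|\Arg F(z)|>t\}\le\frac{C\cE}t,\qquad0<t\le\pi .
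\]
Integration against $2t\,dt$ over $[0,\pi]$ proves \eqref{eq:phase}.

\end{document}
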